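\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cpx}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\Der}{\operatorname{Der}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Fibers of symmetric tensor decompositions]
{A Threshold for the Kodaira Dimension of Fibers of
High Order Symmetric Tensor Decompositions}
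\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mF$ be a general symmetric tensor of order $m$ on $\cpx^{n+1}$,
with $n\ge2$. Put $N=\binom{n+m}{m}$ and $R=\min(m,n+1)\,N/(n+1)$.
We study the variety of unordered decompositions of $\mF$ of a given
length $r$, when its dimension is positive. It is uniruled if $r>R$.
We prove that its components are of general type if $r\le R-17N/n$,
and also if $r\le\binom{m-1}{n}-n$. Hence, as $m\to\infty$, the change
from general type to uniruled takes place at length $(1+o(1))R$,
uniformly in $n\ge 2$. This is about $\min(m,n+1)$ times the generic
rank. In the general type range, the nondefective generating matrices
of $\mF$ have no rational parametrization. The results contradict a
rational connectedness statement of Massarenti and Mella.
\end{abstract}

\maketitle

\section{Introduction}

Let $m,n\ge2$ be integers, and let $V=\mathtt{S}^m(\cpx^{n+1})$ be the
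space of symmetric tensors of order $m$. Its dimension is
$N=\binom{n+m}{m}$. A decomposition of $\mF\in V$ of length $r$, written
in affine coordinates, is an equation
\begin{equation}\label{eq:dec}
\mF=\lambda_1(1,v_1)^{\otimes m}+\cdots+\lambda_r(1,v_r)^{\otimes m},
\qquad \lambda_i\in\cpx,\quad v_i\in\cpx^n .
\end{equation}
The least $r$ for which a general $\mF$ has one is the \emph{generic
rank}. For $m\ge3$ it equals $\lceil N/(n+1)\rceil$, with four
exceptions, by the theorem of Alexander and Hirschowitz \cite{AH}.

\subsection{Fibers of decompositions and generating matrices}

The right side of \eqref{eq:dec} defines a map
$\Phi:X=(\cpx\times\cpx^n)^r\to V$. The \emph{fiber of decompositions} is
\[
\Dec_r(\mF):=\Phi^{-1}(\mF)/\mathfrak S_r ,
\]
where the symmetric group permutes the summands. Throughout the paper
we assume that
\begin{equation}\label{eq:stand}
r \text{ is at least the generic rank, and } \ d:=r(n+1)-N>0 .
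\end{equation}
For general $\mF$, the fiber then has pure dimension $d$. If $r\le N$,
the points of a general decomposition determine its weights, so the
fiber is birational to the \emph{variety of sums of powers}
$\mathrm{VSP}(\mF,r)$.

Nie \cite{Nie} encodes an unordered decomposition by a \emph{generating
matrix}. Its columns are the coefficients of polynomials whose common
zeros are $v_1,\ldots,v_r$. He finds this matrix from linear equations
given by $\mF$ and from quadratic equations saying that the companion
matrices commute. A solution is \emph{nondefective} if the $r$ zeros are
distinct. By \cite[Theorem~3.2]{Nie}, for general $\mF$ and $r\le N$ the
nondefective solutions form a birational model of $\Dec_r(\mF)$.

Each additional summand gives $n+1$ more degrees of freedom. One may
hope that, with a moderate number of additional summands, the solutions
can be written as rational functions of free parameters. How many
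summands are needed before this becomes possible?

\subsection{Existing work on the fibers}

Several fibers of minimal length are known explicitly. Mukai
\cite{Mu1,Mu2} showed that a general ternary quartic gives a Fano
threefold and a general ternary sextic gives a K3 surface. A general
cubic in five variables gives a Fano fivefold (Ranestad and Schreyer
\cite{RS}). In six variables it gives a hyperk\"ahler fourfold (Iliev
and Ranestad \cite{IR}). For finite fibers, Galuppi and Mella \cite{GM}
classified the cases with a unique decomposition.

Massarenti and Mella \cite{MM} studied the birational type for arbitrary
$m,n,r$. They proved unirationality for quadrics and proposed rational
connectedness as the typical behavior. Theorem~2 of the arXiv version of
\cite{MM} asserts it for $r\ge (N-1)/(k+1)$, whenever $0<k<n$ and $k+1$
divides $N-1$. That assertion is incompatible with the results below.
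Example~\ref{ex:MM} gives a counterexample, with a separate short proof.

\subsection{Contributions}

We say that a fiber is of general type, or uniruled, if smooth
projective models of all its components are so. Define
\begin{equation}\label{eq:R}
R:=\min(m,n+1)\,\frac{N}{n+1}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $m,n\ge2$, assume \eqref{eq:stand}, and let $\mF\in V$ be general.
\begin{itemize}
\item[(i)] If $r\le R-17N/n$, then $\Dec_r(\mF)$ is of general type.
\item[(ii)] If $r\le\binom{m-1}{n}-n$, then $\Dec_r(\mF)$ is of general
type. If $r\le\binom{m-1}{n}$, then no component is uniruled.
\item[(iii)] If $r>R$, then $\Dec_r(\mF)$ is uniruled.
\end{itemize}
\end{theorem}

Part (iii) is elementary. The main result is (i), which shows that the
elementary bound is correct up to a bounded multiple of the generic
rank. Part (ii) is the stronger statement when $m$ is very large
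compared with $n$. Together they locate the threshold asymptotically.

\begin{cor}\label{cor:asym}
Under the assumptions of Theorem~\ref{thm:main}, the fiber
$\Dec_r(\mF)$ is of general type for $r\le(1-26\,m^{-1/3})R$ and is
uniruled for $r>R$.
\end{cor}

In the general type range, no component of the set of nondefective
generating matrices is unirational. Moreover, no rational or elliptic
curve in the fiber passes through a very general decomposition. For
large $m$, a rational parametrization thus requires about $\min(m,n+1)$
times as many summands as a rank decomposition.

We do not decide all lengths between the two bounds. Part (i) is empty
unless $\min(m,n+1)\ge19$. For fixed $m$ and $n\to\infty$, it places the
threshold only between $m-17-o(1)$ and $m$ times $N/(n+1)$.

The proof of (i) does not describe the boundary of the fiber. We bound
the degree of the tangent bundle by fixing the points $v_i$ one after
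another. The motions of the last points are constrained by
\eqref{eq:dec}, and a Wronskian inequality (Lemma~\ref{lm:wr}) measures
the resulting loss of degree. Averaging over the orderings of the
summands shows that the loss outweighs the degree of the free motions.

Several tools are borrowed. Testing the canonical class against movable
curve classes follows \cite{BDPP}. Differentiating with respect to the
parameters of a general member of a family is the method of Clemens, Ein
and Voisin (cf.~\cite{Voi}). Generalized Wronskians are familiar from
\cite{Roth}, and averaging a submodular function from \cite{Han}. The
estimate at ramified divisors is the computation behind the Reid--Tai
criterion \cite{Tai}. The versions that we need are proved below.

\section{Preliminaries}

\noindent{\bf Notation}\,
We put
\[
q=n+1,\qquad N_j=\binom{n+j}{n},\qquad \tau=\frac Nn,\qquad
\kappa=\frac{mN}{q},
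\]
so that $R=\min(N,\kappa)$. We write $[r]=\{1,\ldots,r\}$ and
$t^+=\max(t,0)$. Symmetric tensors are multiplied in the symmetric
algebra, so $u^{\otimes m}=u^m$. Derivations act on vectors and tensors
entry by entry.

\subsection{The generic fiber}

By \eqref{eq:stand}, $\Phi$ is dominant, so $\cpx(V)\subset\cpx(X)$. Let
$\Bbbk$ be the algebraic closure of $\cpx(V)$ inside an algebraic
closure of $\cpx(X)$. Form the composite fields
\[
L_0=\Bbbk\cdot\cpx(X)^{\mathfrak S_r},\qquad L=\Bbbk\cdot\cpx(X).
\]
Then $L_0$ is the function field of a component of the geometric generic
fiber of $X/\mathfrak S_r\to V$. All components are conjugate, because
$X$ is irreducible. Over $L$ we have the points and the summands
\[
p_i=[1:v_i]\in\PP^n(L),\qquad x_i=\lambda_i(1,v_i)^m\in V\otimes L .
\]
The entries of $x_1+\cdots+x_r$ lie in $\Bbbk$. The $rq$ coordinates of
$X$ form a transcendence basis of $L$ over $\cpx$. The extension $L/L_0$
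is Galois, and its group permutes the $x_i$ faithfully.

If $j\le m$ and $r\le N_j$, then $p_1^j,\ldots,p_r^j$ span an
$r$-dimensional space that is defined over $L_0$. Choose a smooth
projective model $Y$ of $L_0/\Bbbk$ on which the corresponding maps to
Grassmannians are morphisms. Let $H_j$ be the pullback of the Pl\"ucker
hyperplane class.

\begin{lemma}\label{lm:big}
If $1\le j\le m$ and $r\le N_j-n$, then $H_j$ is big.
\end{lemma}
\begin{proof}
The common zeros of $n$ general forms of degree $j$ are a finite reduced
set imposing $N_j-n$ conditions in degree $j$. Take $r$ of these points
that impose independent conditions. The span of their $j$th powers meets
the Veronese variety in a finite set. By semicontinuity the same holds
for $r$ generic points. So the $p_i$ are algebraic over the field of
definition of their span. The $\lambda_i$ are determined by the $p_i$
and $\sum x_i$. Thus the map from $Y$ to the Grassmannian is generically
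finite.
\end{proof}

From now on, $\deg$ denotes an arbitrary real linear functional on
numerical divisor classes of $Y$ that is nonnegative on effective
divisors. We will prove inequalities of the form
\begin{equation}\label{eq:goal}
\deg K_Y\ge\varepsilon\deg H_j ,
\end{equation}
with $\varepsilon>0$ independent of the functional. By duality of closed
convex cones, \eqref{eq:goal} says that $K_Y-\varepsilon H_j$ is
pseudoeffective. Then $K_Y$ is pseudoeffective, so $Y$ is not uniruled.
If $H_j$ is big, then $Y$ is of general type.

These conclusions pass to general $\mF$. Indeed, $Y$ spreads out to a
smooth projective family whose members are models of the components of
the general fibers. An expression of a multiple of $K_Y$ as an ample
plus an effective divisor spreads out as well. Uniruledness is invariant
in smooth projective families in characteristic zero
\cite[\S IV.1]{Kol}.

\subsection{Lattices and degrees}

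A \emph{place} $w$ is an extension to $L$ of the valuation
$\operatorname{ord}_Z$ of a prime divisor $Z\subset Y$. Its values lie in
$\frac1e\mathbb Z$, where $e$ is the ramification index. Its valuation
ring is $\mO_w$. Give $w$ the weight $\deg Z$ divided by the number of
places over $Z$. For a finitely supported function $f$ on places, let
$\int f$ be its weighted sum. The weights are nonnegative. Taking norms
to $L_0$ shows that $\int w(g)=0$ for every $g\in L^*$.

Let $M,M'$ be $\mO_w$-lattices spanning the same $L$-space. Define
$[M:M']=w(\det g)$, where $g$ is a linear map with $gM=M'$. For
$M'\subset M$, this is the length of $M/M'$ divided by $e$.

A \emph{bundle} $\mM$ is a finite dimensional $L$-space with a lattice
$\mM_w$ at every place, such that one basis $\mathbf b$ generates
$\mM_w$ for all but finitely many $w$. Its degree
\[
\deg\mM=\int[\mM_w:\mO_w\mathbf b]
\]
does not depend on $\mathbf b$. Sums, intersections, kernels and images
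are taken place by place. Degree is additive in exact sequences. If
$\mM'\subset\mM$ have the same rank, then
\[
\deg\mM-\deg\mM'=\int[\mM:\mM']\ge0 .
\]
Here and below we often omit the subscript $w$.

Let $\mV$ be the bundle with lattices $V\otimes\mO_w$. It has degree
zero. Let $\mS_j$ consist of the tensors with entries in $\mO_w$ in the
span of $p_1^j,\ldots,p_r^j$. It is the pullback of the tautological
subbundle, so $\deg\mS_j=-\deg H_j\le0$.

\subsection{Derivations}

Let $D$ be the reduced divisor on $Y$ whose components are the prime
divisors that ramify in $L$, together with those over which some $x_i$
has a pole. For a prime divisor $Z$, take the $\cpx$-derivations of
$L_0$ that preserve $\mO_{Y,Z}$. If $Z\subset D$, require also that they
preserve its maximal ideal. These derivations extend uniquely to $L$.
For $w$ over $Z$, let $\mT_w\subset\Der_\cpx(L)$ be their $\mO_w$-span.
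Note that the derivations need not vanish on $\Bbbk$.

\begin{lemma}\label{lm:der}
The $\mT_w$ form a bundle $\mT$ of rank $rq$, and
\begin{equation}\label{eq:degT}
\deg K_Y=-\deg\mT-\deg D .
\end{equation}
Each $\mT_w$ preserves $\mO_w$ and is closed under brackets. For
$\xi\in\mT_w$ we have $\sum_i\xi x_i\in\mV_w$. If $w$ lies over $D$,
then
\begin{equation}\label{eq:log}
w(\xi f)\ge w(f)\qquad(\xi\in\mT_w,\ f\in L).
\end{equation}
\end{lemma}
\begin{proof}
Choose \'etale coordinates over $\Bbbk$ at the generic point of $Z$, one
of which is a local equation $t$ of $Z$. Every derivation of $\Bbbk$
extends to $\mO_{Y,Z}$ so as to kill these coordinates. Hence $\mT$
contains the pullback of $T_Y(-\log D)$, and the quotient is trivial of
rank $N$. This gives the rank and \eqref{eq:degT}.

After strict henselization, $\mO_w$ is obtained from $\mO_{Y,Z}$ by
adjoining $t^{1/e}$, and $e=1$ outside $D$. Derivations extend over
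\'etale extensions, and $\xi(t^{1/e})=t^{1/e}\,\xi(t)/(et)$. So $\mT_w$
preserves $\mO_w$, and \eqref{eq:log} holds. Closure under brackets
follows from the Leibniz rule. Finally, the entries of $\sum x_i$ lie in
$\Bbbk\subset\mO_w$.
\end{proof}

\section{Properties of moving decompositions}

In this section we assume $r\le N$. The $x_i$ are then linearly
independent over $L$.

\subsection{Motions of points and weights}

At a place $w$, represent $p_i$ by a vector $\hat p_i\in\mO_w^{q}$ with
one entry equal to $1$. Write
\[
x_i=\mu_i\,\hat p_i^{\,m},\qquad \nu_i(w)=(-w(\mu_i))^+ .
\]
Thus $\nu_i$ is the order of the pole of $x_i$. Let $-e_i$ be the degree
of the line bundle $\mO_w\hat p_i$. The pullback $T_i$ of the tangent
bundle of $\PP^n$ by $p_i$ has degree $qe_i$. Define
\[
\mR_i=\mO_w x_i+\mO_w\hat p_i^{\,m},\qquad
\mL=\mV+\mR_1+\cdots+\mR_r .
\]
Comparing the line bundle $\mR_i$ with each of its two summands gives
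\begin{equation}\label{eq:z}
z_i:=\deg\mR_i=\int\nu_i-me_i\ \ge0 .
\end{equation}
Let $z$ be the average of the $z_i$.

A derivation $\xi\in\mT_w$ determines a tangent vector
$\xi p_i\in (T_i)_w$, represented by $\xi\hat p_i$. Let
$\mP\subset\bigoplus_iT_i$ be the image of $\mT$. It has full rank $rn$.
For $B\subset[r]$, let $\pi_B$ be the projection onto
$\bigoplus_{i\in B}T_i$. For $S\subset[r]$ and $i\notin S$, define
\begin{gather*}
\mT_S=\{\xi\in\mT:\ \xi p_l=0\ \text{ for all } l\in S\},\\
\mP_{i|S}=\{\xi p_i:\xi\in\mT_S\},\qquad
\Lambda_{i|S}=\mR_i+\{\xi x_i:\xi\in\mT_S\}.
\end{gather*}
The last two bundles have ranks $n$ and $q$, and they shrink as $S$
grows. We have
\[
\xi x_i=\xi(\mu_i)\,\hat p_i^{\,m}
+m\mu_i\,\hat p_i^{\,m-1}\,\xi\hat p_i .
\]
The first term lies in $\mR_i$. This is clear if $\mu_i\in\mO_w$, and it
follows from \eqref{eq:log} otherwise. Therefore $\xi x_i\in\mR_i$ if
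and only if $\xi p_i=0$. We obtain an exact sequence
\begin{equation}\label{eq:exact}
0\to\mR_i\to\Lambda_{i|S}\to\mP_{i|S}\to0 .
\end{equation}

The map $\xi\mapsto\sum\xi x_i$ embeds $\mT_{[r]}$ in
$(\bigoplus_i\mR_i)\cap\mV$, which is contained in $\mS_m$. All three
bundles have rank $r$, and the middle one has degree $rz-\deg\mL$. Since
$\mT/\mT_{[r]}=\mP$, we get
\begin{equation}\label{eq:rad}
\deg\mT-\deg\mP\ \le\ rz-\deg\mL\ \le\ -\deg H_m\ \le\ 0 .
\end{equation}

\subsection{A Wronskian inequality}

Suppose a lattice is stable under differentiation and contains most of
the first derivatives of $x_i$. Then it also contains many higher
derivatives, so it must be large. The next lemma makes this precise.

\begin{lemma}\label{lm:wr}
Fix a place $w$, a set $S\subset[r]$ and an index $i\notin S$. Let
$M\supset\mV_w$ be a lattice in $V\otimes L$. If $w$ lies over $D$,
assume that $\xi M\subset M$ for all $\xi\in(\mT_S)_w$. Then, at $w$,
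\begin{equation}\label{eq:wr}
[M:\mV]+\tau\,[M+\Lambda_{i|S}:M]\ \ge\
\big(N\nu_i-\kappa\,[T_i:\mP_{i|S}]\big)^+ .
\end{equation}
\end{lemma}
\begin{proof}
The left side is nonnegative, so we may assume $\nu_i>0$. Then $w$ lies
over $D$ and $\mR_i=\mO_wx_i$. We drop the index $i$, and put
$\Lambda=\Lambda_{i|S}$ and $a=[T_i:\mP_{i|S}]$.

Write $M\cap\mO_wx=c_0\mO_wx$. By the elementary divisor theorem, there
are a basis $\eta_1,\ldots,\eta_n$ of $\mP_{i|S}$ and nonzero
$c_1,\ldots,c_n\in\mO_w$ such that the $c_j\eta_j$ generate the image of
$M\cap\Lambda$ in \eqref{eq:exact}. Then
\[
[M+\Lambda:M]=[\Lambda:M\cap\Lambda]=w(c_0)+w(c_1)+\cdots+w(c_n).
\]
Lift $\eta_j$ to $\xi_j\in(\mT_S)_w$. The lattice $M$ contains $c_0x$
and, for suitable $b_j\in\mO_w$, the tensors
\[
f_j=c_j\,\xi_jx+b_jx\qquad(j=1,\ldots,n).
\]

Put $\theta_j=\xi_j\hat p$. The vectors
$\hat p,\theta_1,\ldots,\theta_n$ span a lattice of index $a$ in
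$\mO_w^q$. The $m$th symmetric power of a $q\times q$ matrix $g$ has
determinant $(\det g)^\kappa$. So the $N$ tensors
\begin{equation}\label{eq:basis}
\hat p^{\,m-|\beta|}\,\theta^\beta\qquad(\beta\in\N^n,\ |\beta|\le m)
\end{equation}
span a lattice of index $\kappa a$ in $\mV_w$. Let $W_l$ be the $L$-span
of those with $|\beta|\le l$. This is the space of multiples of
$\hat p^{\,m-l}$, so every derivation maps $W_l$ into $W_{l+1}$ for
$l<m$.

For $\beta\ne0$, choose $j=j(\beta)$ in the support of $\beta$ with
$w(c_j)$ minimal. Apply to $f_j$, in any order, the derivation $\xi_j$
exactly $\beta_j-1$ times and each other $\xi_h$ exactly $\beta_h$
times. The result lies in $M$, by stability. By the Leibniz rule it is
congruent to
\[
\frac{m!}{(m-|\beta|)!}\;c_{j(\beta)}\,\mu\;
\hat p^{\,m-|\beta|}\,\theta^\beta
\quad\text{modulo } W_{|\beta|-1}.
\]
These $N-1$ tensors and $c_0x$ have a triangular matrix in the basis
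\eqref{eq:basis}. Since $w(\mu)=-\nu$, its determinant gives
\[
[M:\mV]\ \ge\ N\nu-\kappa a-w(c_0)-\sum_{\beta\ne0}w(c_{j(\beta)}).
\]
By the choice of $j(\beta)$ and the symmetry of the index set,
\[
\sum_{\beta\ne0}w(c_{j(\beta)})\le
\sum_{\beta\ne0}\sum_{j=1}^n\frac{\beta_j}{|\beta|}\,w(c_j)
=\frac{N-1}{n}\sum_{j=1}^n w(c_j).
\]
Both $1$ and $(N-1)/n$ are at most $\tau$, so \eqref{eq:wr} follows.
\end{proof}

The positive part in \eqref{eq:wr} gives a surplus that we will need.
Define
\begin{equation}\label{eq:s}
a_i(w)=[T_i:\mP_{i|\emptyset}],\qquad
s_i(w)=\Big(\frac mq\,a_i(w)-\nu_i(w)\Big)^+ ,
\end{equation}
and let $s\ge 0$ be the average of the numbers $\int s_i$.

\begin{prop}\label{pr:wr}
Let $S\subset[r]$ and $i\notin S$. Let $\mM\supset\mV$ be a bundle in
$V\otimes L$ that is stable under $\mT_S$ at all places over $D$. Then
\[
\deg\mM+\tau\big(\deg(\mM+\Lambda_{i|S})-\deg\mM\big)\ \ge\
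\kappa\deg\mP_{i|S}+Nz_i+N\int s_i .
\]
\end{prop}
\begin{proof}
Let $a=[T_i:\mP_{i|S}]$, so that $a\ge a_i$. The right side of
\eqref{eq:wr} equals
\[
N\nu_i-\kappa a+(\kappa a-N\nu_i)^+\ \ge\ N\nu_i-\kappa a+Ns_i .
\]
Sum over the places. We have $\int\nu_i=z_i+me_i$ and
$\int a=qe_i-\deg\mP_{i|S}$. The terms in $e_i$ cancel because
$\kappa q=mN$.
\end{proof}

\subsection{Poles and ramification}

To use \eqref{eq:degT}, we must bound $\deg D$. This is where the
passage to unordered decompositions is accounted for.

\begin{lemma}\label{lm:bd}
At every place $w$ over $D$, the following hold.
\begin{itemize}
\item[(i)] $[\,\bigoplus_iT_i:\mP\,]\ge1$.
\item[(ii)] Either $[\mL:\mV]\ge m+1$, or $[T_i:\mP\cap T_i]\ge n/4$ for
some $i$.
\end{itemize}
\end{lemma}
\begin{proof}
We use, for each point, a standard affine chart in which its coordinates
lie in $\mO_w$. This identifies $(T_i)_w$ with $\mO_w^n$.

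First suppose that $w$ is ramified. Its inertia group is cyclic, and a
generator $g$ permutes the points with some cycle $C$ of length
$c\ge2$. Since $g$ preserves $w$, one chart serves for all points of
$C$. Let $f$ be one of the $n$ coordinates of one of these points, and
let $\zeta$ be a primitive $c$th root of unity. The elements
\[
f_j=\sum_{l=0}^{c-1}\zeta^{-jl}g^l(f)\in\mO_w\qquad(0\le j<c)
\]
are nonzero and satisfy $gf_j=\zeta^jf_j$. The power $f_j^c$ is fixed by
inertia, so $w(f_j)\in\frac1c\mathbb Z$. These $c$ values are distinct
modulo $\mathbb Z$. Otherwise, a quotient $f_j/f_{j'}$ times a power of
a uniformizer of $L_0$ would be a unit that $g$ multiplies by a
nontrivial root of unity. That is impossible, as $g$ acts trivially on
the residue field. Hence $\sum_jw(f_j)\ge(c-1)/2$.

Doing this for all $n$ coordinates is a constant invertible change of
coordinates on $\bigoplus_{i\in C}T_i$. By \eqref{eq:log},
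\[
\Big[\bigoplus_{i\in C}T_i:\pi_C\mP\Big]\ \ge\ \frac{n(c-1)}2 .
\]
This gives (i), since $n\ge2$. The lattice $\pi_C\mP$ contains
$\bigoplus_{i\in C}(\mP\cap T_i)$. So some $i\in C$ satisfies
$[T_i:\mP\cap T_i]\ge n(c-1)/(2c)\ge n/4$, which gives (ii).

Now suppose that $w$ is unramified. Then it is integer valued, and some
$x_i$ has a pole. The poles of highest order cancel in $\sum x_i$. Thus
the reductions of the tensors $\hat p_i^{\,m}$ with $\nu_i>0$ are
linearly dependent.

In particular, a nonzero maximal minor of the matrix
$(\hat p_1^{\,m},\ldots,\hat p_r^{\,m})$ is a complex polynomial $f$ in
the coordinates of the points with $w(f)>0$. If $\mP=\bigoplus T_i$ at
$w$, then each partial derivative in these coordinates is induced by an
element of $\mT_w$. By \eqref{eq:log}, all iterated partial derivatives
of $f$ would have positive valuation. One of them is a nonzero constant.
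This contradiction proves (i).

For (ii), suppose that two points $p_i,p_j$ have the same reduction, and
use the same chart for both. Their coordinates differ by elements of
valuation at least one. If $\xi\in\mT_w$ and $\xi p_j=0$, then
\eqref{eq:log} shows that all entries of $\xi p_i$ have valuation at
least one. Hence $[T_i:\mP\cap T_i]\ge n$.

It remains to treat the case of pairwise distinct reductions. The $m$th
powers of at most $m+1$ distinct points are independent. So at least
$m+2$ summands have poles. For any $m+1$ of them, the tensors
$\hat p_i^{\,m}$ are part of a basis of $\mV_w$. Therefore
$[\mL:\mV]\ge m+1$.
\end{proof}

For $B\subset[r]$, put
\[
I_B(w)=[\mP+\pi_B\mP:\mP]=[\pi_B\mP\oplus\pi_{[r]\setminus B}\mP:\mP].
\]
This measures the dependence between the motions of the points in $B$
and those of the others. Let $I$ be the average of $\int I_B$ over all
$2^r$ subsets $B$.

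\begin{prop}\label{pr:D}
We have
\[
\deg D\ \le\ \frac8n\,I+\frac{4q}{mn}\,\big(rs+\deg\mL\big).
\]
\end{prop}
\begin{proof}
Fix $w$, and let $\bar I(w)$ be the average of $I_B(w)$. For $i\notin B$
we have $\pi_{\{i\}}=\pi_{B\cup\{i\}}-\pi_B$. Hence
$I_{\{i\}}\le I_B+I_{B\cup\{i\}}$, and averaging gives
$I_{\{i\}}\le2\bar I$. Next,
\[
[T_i:\mP\cap T_i]=a_i+[\pi_{\{i\}}\mP:\mP\cap T_i]=a_i+I_{\{i\}}.
\]
By \eqref{eq:s}, $a_i\le\frac qm(s_i+\nu_i)$. Also $\nu_i\le[\mL:\mV]$.
So either alternative in Lemma~\ref{lm:bd}(ii) implies that
\[
\frac n4\ \le\ 2\bar I(w)+\frac qm\Big(\sum_is_i(w)+[\mL_w:\mV_w]\Big)
\]
for $w$ over $D$. The right side is nonnegative at all other places.
Summing over the places proves the claim.
\end{proof}

\section{The Kodaira dimension of the fibers}

\subsection{Averaging over the summands}

We keep the assumption $r\le N$, and in this subsection let $r\ge4$. For
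$0\le j<r$, let $y_j$ be the average of $\deg\mP_{i|S}$ over all pairs
with $|S|=j$ and $i\notin S$. Since $\mP_{i|S}$ shrinks as $S$ grows,
\[
y_0\ge y_1\ge\cdots\ge y_{r-1}.
\]
These numbers may have either sign. Put
$\Sigma_j=y_0+\cdots+y_{j-1}$. The kernel of
$\pi_{S\cup\{i\}}\mP\to\pi_S\mP$ is $\mP_{i|S}$. So $\Sigma_j$ is the
average of $\deg\pi_S\mP$ over the sets $S$ of size $j$. Set
\[
k=\lfloor r/4\rfloor,\qquad y=\Sigma_{2k}/(2k).
\]
By monotonicity, $\Sigma_j\le\Sigma_{2k}+(j-2k)y_{2k}$ for every $j$,
and $y_{2k}\le y$. As $r\ge4k$, it follows that
\begin{equation}\label{eq:conc}
\Sigma_j+\Sigma_{r-j}\le 4ky+(r-4k)y_{2k}\le ry\qquad(0\le j\le r).
\end{equation}
By the definition of $I$ and by \eqref{eq:rad}, this gives
\begin{equation}\label{eq:I}
I\le ry-\deg\mP\le ry-\deg\mT .
\end{equation}

\begin{prop}\label{pr:E}
There is a real number $E$ such that
\begin{align}
E&\ge\deg\mL-rz\ge\deg H_m,\label{eq:E1}\\
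E&\le ry-\deg\mT,\label{eq:E2}\\
E+rz&\ge\frac{k}{k+\tau}\,\big(\kappa y+Nz+Ns\big).\label{eq:E3}
\end{align}
\end{prop}
\begin{proof}
Choose distinct indices $u_0,\ldots,u_{k-1},t_0,\ldots,t_{k-1}$ in
$[r]$. Put
\[
U_j=\{u_l:l<j\},\qquad S_j=U_j\cup\{t_l:l<j\},\qquad
B=[r]\setminus\{t_0,\ldots,t_{k-1}\}.
\]
Define an increasing sequence of bundles by
\[
\mM_0=\mV,\qquad \mM_{j+1}=\mM_j+\Lambda_{t_j|U_j}\quad(0\le j<k).
\]
Let $\Gamma_j$ be the average of $\deg\mM_j$ over all choices of the
indices. Let $E$ be the average of $\deg(\mM_k+\mL)-rz$. Then
\eqref{eq:E1} follows from \eqref{eq:rad}, and
\[
0=\Gamma_0\le\Gamma_1\le\cdots\le\Gamma_k\le E+rz .
\]

We next prove \eqref{eq:E2}. Each $U_j$ is contained in $B$. So the map
$\xi\mapsto(\xi x_i)_{i\in[r]}$ embeds $\mT_B$ in
\[
\bigoplus_{j<k}\Lambda_{t_j|U_j}\ \oplus\ \bigoplus_{i\in B}\mR_i .
\]
Both bundles have rank $kn+r$. Addition maps this direct sum onto
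$(\mM_k+\mL)/\mV$. By Lemma~\ref{lm:der}, it sends the image of $\mT_B$
to zero. Using \eqref{eq:exact}, we obtain
\[
\deg\mT_B\le\sum_{j<k}\deg\mP_{t_j|U_j}+rz-\deg(\mM_k+\mL).
\]
Now $\mT/\mT_B=\pi_B\mP$. Averaging gives
$\deg\mT\le\Sigma_{r-k}+\Sigma_k-E$, and \eqref{eq:conc} yields
\eqref{eq:E2}.

For \eqref{eq:E3}, we first check that $\mM_j$ is stable under
$\mT_{S_j}$ at each place $w$ over $D$. Let $\xi\in(\mT_{S_j})_w$. It
preserves $\mV_w$. Take $t=t_l$ with $l<j$. Then $\xi\hat p_t=0$, and by
\eqref{eq:log} we have $\xi x_t=bx_t$ with $b\in\mO_w$. Thus $\xi$
preserves $\mR_t$. For $\eta\in(\mT_{U_l})_w$,
\[
\xi(\eta x_t)=[\xi,\eta]x_t+\eta(b)\,x_t+b\,\eta x_t .
\]
Both $\xi$ and $\eta$ kill the points indexed by $U_l$, so
$[\xi,\eta]\in(\mT_{U_l})_w$. All three terms therefore lie in
$\Lambda_{t|U_l}$. This proves stability.

Apply Proposition~\ref{pr:wr} with $\mM=\mM_j$, $S=S_j$ and $i=t_j$. We
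have $|S_j|=2j$ and $\mM_j+\Lambda_{t_j|S_j}\subset\mM_{j+1}$. Averaging
gives
\[
\Gamma_j+\tau(\Gamma_{j+1}-\Gamma_j)\ \ge\ \kappa y_{2j}+Nz+Ns
\qquad(0\le j<k).
\]
The sum of the left sides is at most $(k+\tau)\Gamma_k$. Since
$y_{2j}\ge\frac12(y_{2j}+y_{2j+1})$, the sum of the right sides is at
least $k(\kappa y+Nz+Ns)$. This proves \eqref{eq:E3}.
\end{proof}

\subsection{Fibers of general type}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The assumption is $r\le\min(N,\kappa)-17\tau$. It forces $n>17$ and
$m>17$. It follows that $r>N/q>16$ and $r\le N-n$. So $H_m$ is big by
Lemma~\ref{lm:big}. Also $k\ge4$, which gives $r\le4k+3<5k$. Hence
\begin{equation}\label{eq:rp}
r':=r\,\frac{k+\tau}{k}<r+5\tau\le R-12\tau .
\end{equation}

Combine \eqref{eq:degT}, Proposition~\ref{pr:D}, \eqref{eq:I} and
\eqref{eq:E1}, and then use \eqref{eq:E2}. The result is
\begin{align*}
\deg K_Y&\ge\Big(1-\frac8n\Big)(ry-\deg\mT)-ry
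-\frac{4q}{mn}\,(E+rz+rs)\\
&\ge\Big(1-\frac8n-\frac{4q}{mn}\Big)E-ry-\frac{4q}{mn}\,r(z+s).
\end{align*}
On the other hand, multiplying \eqref{eq:E3} by $r'/\kappa$ gives
\[
\frac{r'}{\kappa}\,E\ \ge\ ry+\frac{qr}{m}
\Big(\Big(1-\frac{r'}N\Big)z+s\Big)\ \ge\ ry+\frac{4q}{mn}\,r(z+s).
\]
The last step uses $z,s\ge0$ and $1-r'/N\ge4/n$, which follows from
\eqref{eq:rp}. Adding the two estimates, we get
\[
\deg K_Y\ge\varepsilon E,\qquad
\varepsilon=1-\frac8n-\frac{4q}{mn}-\frac{r'}\kappa .
\]
Since $R\le\kappa$ and $R\le N$,
\[
\kappa\varepsilon=\kappa\Big(1-\frac8n\Big)-4\tau-r'
\ \ge\ R\Big(1-\frac8n\Big)-4\tau-r'\ \ge\ R-12\tau-r'>0 .
\]
So $\varepsilon$ is positive and depends only on $m,n,r$. By
\eqref{eq:E1}, $\deg K_Y\ge\varepsilon\deg H_m$. This is
\eqref{eq:goal}, and $Y$ is of general type.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Assume $r\le\binom{m-1}{n}=N_{m-q}$. For $j\in\{m-q,m\}$, let
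$\delta_j(w)$ be the least valuation of a maximal minor of the matrix
$(\hat p_1^{\,j},\ldots,\hat p_r^{\,j})$. It is the index of
$\bigoplus_i\mO_w\hat p_i^{\,j}$ in $\mS_j$. Thus
\[
\deg H_j=j\sum_ie_i-\int\delta_j .
\]
At each $w$, choose a complex linear form $\ell$ such that all
$\ell(\hat p_i)$ are units. Multiplying the forms of degree $m-q$ by
$\ell^q$ shows that $\delta_m(w)\le\delta_{m-q}(w)$. Therefore
\[
\deg H_m\ge q\sum_ie_i+\deg H_{m-q}.
\]
By Lemma~\ref{lm:bd}(i), $\deg\mP\le q\sum_ie_i-\deg D$. With
\eqref{eq:degT} and \eqref{eq:rad}, this gives
\[
\deg K_Y\ge\deg H_m-\deg\mP-\deg D\ge\deg H_{m-q}.
\]
So \eqref{eq:goal} holds, and $Y$ is not uniruled. If
$r\le N_{m-q}-n$, then $H_{m-q}$ is big by Lemma~\ref{lm:big}, and $Y$
is of general type.
\end{proof}

\subsection{Uniruled fibers and the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
If $r>N$, the tensors $(1,v_i)^m$ are linearly dependent. The weights in
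\eqref{eq:dec} can then be moved along a line.

Suppose instead that $rq>mN$. At a general point of any component of the
fiber, all weights are nonzero. Write the decomposition as
$\mF=\sum u_i^m$. The conditions
\[
\sum_{i=1}^r u_i^{m-j}h_i^{\,j}=0\qquad(j=1,\ldots,m)
\]
are $mN$ homogeneous equations in the $rq$ entries of
$h_1,\ldots,h_r\in\cpx^q$. They have a nonzero solution, and then
$\mF=\sum(u_i+th_i)^m$ for all $t$. A point of the fiber has only
finitely many representatives $(u_1,\ldots,u_r)$, so this family is not
constant in the fiber. In both cases, a rational curve passes through a
general point of each component.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asym}]
If $q\ge m^{1/3}$, then
\[
\frac{17\tau}{R}=\frac{17q}{n\min(m,q)}\le26\,m^{-1/3},
\]
and Theorem~\ref{thm:main}(i) applies. If $q<m^{1/3}$, then $R=N$ and
\[
\frac{N_{m-q}-n}{N}=\prod_{j=1}^n\Big(1-\frac{q}{m+j}\Big)-\frac nN
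\ \ge\ 1-\frac{n(q+1)}m\ >\ 1-m^{-1/3},
\]
so Theorem~\ref{thm:main}(ii) applies. The last assertion is
Theorem~\ref{thm:main}(iii).
\end{proof}

\section{Examples}

\begin{exm}
For $\mathtt S^{100}(\cpx^{100})$, the generic rank is
$\lceil N/100\rceil$ and $R=N$. The positive dimensional fibers of a
general tensor are of general type for $r\le82N/99$. For
$\mathtt S^{100}(\cpx^{n+1})$ with $n\ge1700$, they are of general type
for $r\le82.99\,N/(n+1)$ and uniruled for $r>100\,N/(n+1)$.
\end{exm}

\begin{exm}
For $\mathtt S^{12}(\cpx^3)$ we have $N=91$, and the generic rank is
$31$. The general fiber is of general type for $31\le r\le53$. For
$\mathtt S^6(\cpx^3)$ and $r=10=\binom52$, Theorem~\ref{thm:main}(ii)
gives only that the fiber is not uniruled. It is not of general type,
since it is birational to Mukai's K3 surface.
\end{exm}

\begin{exm}\label{ex:MM}
Take $n=2$, $m=9$ and $r=27$. Then $N=55$ and $r=(N-1)/2$, so the
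statement of \cite{MM} quoted in the introduction predicts rational
connectedness. But $27\le\binom82$, and by Theorem~\ref{thm:main}(ii) no
component of the general fiber is uniruled.

Here is a direct check that is independent of Sections~2--4. Choose
linearly independent polynomials $g_1,\ldots,g_{27}$ of degree at most
$6$ on $\cpx^2$, and let
\[
\omega=\det\big(g_j(v_i)\big)\,
\bigwedge_{i=1}^{27}d\lambda_i\wedge dv_{i1}\wedge dv_{i2}.
\]
A transposition changes the sign of both factors, so $\omega$ is
$\mathfrak S_{27}$-invariant. Let $G_j(v)$ be the Gram determinant of
the tensors $(1,v_i)^j$. For fixed general $v$, the set of weights with
$\|\Phi\|\le1$ has volume a constant times $1/G_9(v)$.

For every $v$ there is a unit linear form $\ell$ with
$|\ell(1,v_i)|\ge c\,\|(1,v_i)\|$ for all $i$, where $c>0$ does not
depend on $v$. Multiplying the $g_j$ by $\ell^3$ gives
\[
|\det(g_j(v_i))|^2\le C\,G_9(v)\prod_i(1+\|v_i\|^2)^{-3}.
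\]
Hence $|\omega|^2$ is integrable on $\{\|\Phi\|\le1\}$. Divide $\omega$
by the standard volume form of $V$. By Fubini's theorem, for almost
every $\mF$ in the unit ball this gives a nonzero square integrable form
of top degree on each component of $\Dec_{27}(\mF)$. Such a form extends
holomorphically to a smooth projective model. Each component therefore
has positive geometric genus and is not rationally connected.
\end{exm}

\end{document}
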